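# Short Proofs of Corrected Strong Convergence Theorems for a Bregman Projection Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyewole, Jolaoso and Aremu (2024) state that their inertial Bregman–Popov method converges strongly for strongly pseudomonotone equilibrium problems. We show that this statement is false, and we give short proofs of two corrected versions. Both assume a reflexive space, a $\rho$-strongly convex Bregman function $f$, a solvable problem and a Lipschitz subgradient selection. Let $\theta\in[0,1)$ be the inertial parameter and $\mu$ the step size parameter. If $f$ is uniformly Fréchet differentiable and $\mu<\rho/2$, the method converges to the solution if and only if $\|x_{n+1}-x_n\|\to0$. If one base point in the method is changed, it converges with no condition on the iterates whenever $\mu<\rho\sqrt{\tau(1-\tau)}$, where $\tau=\max\{\theta,1/2\}$.

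*2020 Mathematics Subject Classification:* 47J25, 65K15, 90C33.

*Key words and phrases:* equilibrium problem, strongly pseudomonotone bifunction, Bregman projection, Popov's method, strong convergence.

## 1. Introduction

Let $E$ be a real reflexive Banach space, let $C\subset E$ be nonempty, closed and convex, and let $g:C\times C\to\mathbb R$ vanish on the diagonal. The Equilibrium Problem (EP) [1] asks for

$$x^*\in C\quad\text{with}\quad g(x^*,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$

The choice $g(x,y)=\langle Fx,y-x\rangle$ gives the Variational Inequality Problem (VIP) for an operator $F:C\to E^*$.

Popov [10] introduced an extragradient method that evaluates the operator once per iteration. Malitsky and Semenov [6] replaced one of its two projections by a projection onto a half-space. Bregman versions appear in [2, 3, 12]. For an $L$-Lipschitz operator and no inertia, Euclidean steps below $1/(2L)$ are known to be admissible [4]. Orabona [8] recently gave a compact account of Popov's argument and its Bregman form for steps below $1/(3L)$.

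Oyewole, Jolaoso and Aremu [9] combined a Bregman half-space method with adaptive steps and an inertial term (Algorithm 3.1 below). Their main result [9, Theorem 3.6] asserts strong convergence for strongly pseudomonotone $g$, for all $\theta\in(0,1)$ and $\mu\in(0,\rho(\sqrt2-1))$.

**That theorem is false as stated, so it cannot be proved at full strength.** Example 5.1 refutes it for every $\theta\in(0,1)$, with a suitable admissible $\mu$ and a strongly monotone linear problem in the plane. The proof in [9] has two relevant gaps.

- It assumes that the half-space $T_n$ contains the solution, which can fail.
- It takes $D_f(x_n,x_{n-1})\to0$ from the proof of [9, Theorem 3.5]. There the limit is drawn from an extra hypothesis, printed as "$\theta D_f(x_n,x_{n-1})<\infty$", which we understand as $\sum_n\theta D_f(x_n,x_{n-1})<\infty$.

We prove two replacements, under assumptions (B1) and (B2) of Section 3.

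1. **Theorem 3.4** keeps the algorithm, the uniform Fréchet differentiability of $f$ and the whole parameter range of [9]. It adds the hypothesis $\|x_{n+1}-x_n\|\to0$, which is necessary and follows from the summability condition above. The proof uses no Lyapunov function, no weak compactness and no weak convergence theorem.
2. **Theorem 3.5** changes one base point so that $C\subset T_n$, and assumes nothing about the iterates. It covers the whole range of $\mu$ in [9] when $\theta\le0.78$, and every $\theta<1$ when $\mu$ is small enough. Some restriction of this kind is unavoidable (Example 5.2).

Both proofs rest on one estimate, $\|x_{n+1}-y_n\|\le k\|y_n-y_{n-1}\|$. It is an instance of the familiar Lipschitz property of prox-mappings; see [7, 11]. The last step of Theorem 3.4 is the usual error bound argument for strongly pseudomonotone problems (compare [5]). Inequality (3.6) is the standard one-step estimate for Popov's method [8, 11, 12]. Averages of gradients are handled by an identity of the kind used in [13]. We prove all of these facts where they are needed and use no result of [9].

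Section 2 fixes notation, and Section 3 proves the two theorems. Section 4 treats the VIP, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

Throughout, $f:E\to\mathbb R$ is Gâteaux differentiable and $\rho$-strongly convex for some $\rho>0$, meaning that

$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac\rho2\|x-y\|^2\qquad(x,y\in E).\tag{2.1}$$

Expanding the definition gives the three points identity

$$\langle\nabla f(z)-\nabla f(y),x-y\rangle=D_f(x,y)+D_f(y,z)-D_f(x,z).\tag{2.2}$$

Let $K\subset E$ be nonempty, closed and convex, and let $\xi\in E^*$. The function $f-\xi$ is strictly convex, lower semicontinuous and coercive, so it has a unique minimizer $q$ on $K$. This point is the Bregman projection $\Pi_K\nabla f^*(\xi)$, where $\nabla f^*=(\nabla f)^{-1}$. Its optimality condition is

$$\langle\xi-\nabla f(q),y-q\rangle\le0\qquad(y\in K).\tag{2.3}$$

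**Lemma 2.1.** *If $f$ is uniformly Fréchet differentiable on $E$, then $\nabla f$ is uniformly continuous on $E$.*

*Proof.* Given $\varepsilon>0$, choose $\eta>0$ such that $D_f(x+u,x)\le\varepsilon\|u\|$ for all $x$ and all $\|u\|\le2\eta$. If $\|u\|=\|y-x\|\le\eta$, then (2.2) gives
$$\langle\nabla f(y)-\nabla f(x),u\rangle\le D_f(y+u,x)\le2\varepsilon\|u\|.$$
Hence $\|\nabla f(y)-\nabla f(x)\|\le2\varepsilon$. ∎

## 3. Main Result

We make the following assumptions.

**(B1)** Problem (1.1) has a solution $x^*$, and $g$ is strongly $\gamma$-pseudomonotone for some $\gamma>0$. That is, $g(x,y)\ge0$ implies $g(y,x)\le-\gamma\|x-y\|^2$.

**(B2)** The map $h:C\to E^*$ is $L$-Lipschitz and $h(x)\in\partial g(x,\cdot)(x)$. The latter means that $\langle h(x),y-x\rangle\le g(x,y)$ for all $x,y\in C$.

These are conditions A2\*, A3 and A5 of [9]. Condition A5 is a standing assumption there, and it supplies the lower bound on the steps. By (B1) the solution is unique. Moreover,

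$$\langle h(y),y-x^*\rangle\ge-g(y,x^*)\ge\gamma\|y-x^*\|^2\qquad(y\in C).\tag{3.1}$$

**Algorithm 3.1.**

**Initialization:** Take $x_0,x_1,y_0,y_1\in C$, $\alpha_1>0$, $\mu>0$ and $\theta\in[0,1)$.

**Iterative step:** For $n\ge1$, put

$$\begin{aligned}
w_n&=\nabla f^*\big((1-\theta)\nabla f(x_n)+\theta\nabla f(x_{n-1})\big),\\
T_n&=\{y\in E:\langle\nabla f(w_n)-\alpha_nh(y_{n-1})-\nabla f(y_n),y-y_n\rangle\le0\},\\
x_{n+1}&=\Pi_{T_n}\nabla f^*\big(\nabla f(w_n)-\alpha_nh(y_n)\big),\\
\alpha_{n+1}&=\min\Big\{\alpha_n,\ \frac{\mu\|y_n-y_{n-1}\|}{\|h(y_n)-h(y_{n-1})\|}\Big\},\\
y_{n+1}&=\Pi_C\nabla f^*\big(\nabla f(z_{n+1})-\alpha_{n+1}h(y_n)\big).
\end{aligned}$$

Here $\alpha_{n+1}=\alpha_n$ if the denominator vanishes. The **original scheme** has $z_n=x_n$, and the **recentred scheme** has $z_n=w_n$. We omit the stopping test and consider infinite sequences.

**Remark 3.2.** The original scheme is Algorithm 3.2 of [9]. Its defining display was illegible in the copy available to us. We recovered it from the printed formula for $T_n$, from (3.3), (3.12) and (3.16) of [9], and from [9, Algorithm 4.1]. The refutation does not depend on this reading: Section 5 also treats the variants in which $y_n$ and $T_n$ are both based at $w_n$, or both at $x_n$.

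We write
$$\delta_n=\|y_n-y_{n-1}\|,\qquad d_n=\alpha_n\big(h(y_{n-1})-h(y_n)\big),\qquad \alpha=\min\{\alpha_1,\mu/L\}.$$
The relation $x_{n+1}\in T_n$ and the optimality condition (2.3) for $x_{n+1}$ read

$$\langle\nabla f(w_n)-\alpha_nh(y_{n-1})-\nabla f(y_n),x_{n+1}-y_n\rangle\le0,\tag{3.2}$$

$$\langle\nabla f(w_n)-\alpha_nh(y_n)-\nabla f(x_{n+1}),y-x_{n+1}\rangle\le0\qquad(y\in T_n).\tag{3.3}$$

**Lemma 3.3.** *Assume (B2) and let $k>\mu/\rho$. In either scheme $\alpha_n\ge\alpha$ for all $n$, and for all large $n$,*

$$\|d_n\|\le\rho k\delta_n,\qquad\|x_{n+1}-y_n\|\le k\delta_n.\tag{3.4}$$

*Proof.* The steps are nonincreasing, and $\alpha_n\ge\alpha$ by (B2). Thus $\alpha_n/\alpha_{n+1}\to1$, and $\|d_n\|\le\mu(\alpha_n/\alpha_{n+1})\delta_n\le\rho k\delta_n$ for large $n$.

Since $y_n\in T_n$, we may take $y=y_n$ in (3.3). Adding (3.2) and using (2.1), we get
$$\rho\|x_{n+1}-y_n\|^2\le\langle\nabla f(x_{n+1})-\nabla f(y_n),x_{n+1}-y_n\rangle\le\langle d_n,x_{n+1}-y_n\rangle.$$
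This gives the second bound. ∎

Our first theorem applies to the algorithm of [9] without alteration.

**Theorem 3.4.** *Assume (B1) and (B2), and let $f$ be uniformly Fréchet differentiable on $E$. Let $\theta\in[0,1)$ and $0<\mu<\rho/2$. In either scheme, $\{x_n\}$ and $\{y_n\}$ converge strongly to $x^*$ if and only if $\|x_{n+1}-x_n\|\to0$. In particular, they do so if $\sum_nD_f(x_n,x_{n-1})<\infty$.*

*Proof.* Necessity is clear, and the last assertion follows from the first by (2.1).

Suppose that $\|x_{n+1}-x_n\|\to0$, and fix $k\in(\mu/\rho,1/2)$. By (3.4), for large $n$,
$$\delta_n\le\|y_n-x_{n+1}\|+\|x_{n+1}-x_n\|+\|x_n-y_{n-1}\|\le k\delta_n+k\delta_{n-1}+o(1).$$
Since $k/(1-k)<1$, this forces $\delta_n\to0$. By (3.4) again, $d_n\to0$ and $y_n-x_n\to0$.

Now $\nabla f(z_n)$ is a convex combination of $\nabla f(x_n)$ and $\nabla f(x_{n-1})$. Hence $\nabla f(z_n)-\nabla f(y_n)\to0$ by Lemma 2.1. Applying (3.1), and then (2.3) for $y_n$ with $y=x^*$, we obtain

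$$\alpha\gamma\|y_n-x^*\|^2\le\langle\alpha_nh(y_{n-1})-d_n,y_n-x^*\rangle\le\langle\nabla f(z_n)-\nabla f(y_n)-d_n,y_n-x^*\rangle.\tag{3.5}$$

Therefore $\alpha\gamma\|y_n-x^*\|\le\|\nabla f(z_n)-\nabla f(y_n)\|+\|d_n\|\to0$, and $x_n\to x^*$ as well. ∎

If $\nabla f$ is uniformly continuous only on bounded sets, the same proof applies provided that $\{x_n\}$ is bounded.

For the recentred scheme we need neither a condition on the iterates nor uniform differentiability.

**Theorem 3.5.** *Assume (B1) and (B2). Let $\theta\in[0,1)$, $\tau=\max\{\theta,1/2\}$ and $0<\mu<\rho\sqrt{\tau(1-\tau)}$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of the recentred scheme converge strongly to $x^*$.*

*Proof.* Put $k=\sqrt{\tau(1-\tau)}\le1/2$, and choose $m\ge2$ so that (3.4) holds for $n\ge m-1$. Let $n\ge m$.

Since $z_n=w_n$, condition (2.3) for $y_n$ says exactly that $C\subset T_n$. So we may take $y=x^*$ in (3.3). Adding (3.2) and applying (2.2) twice gives

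$$\begin{aligned}D_f(x^*,x_{n+1})+\alpha_n\langle h(y_n),y_n-x^*\rangle\le{}&\big[D_f(x^*,w_n)-D_f(y_n,w_n)\big]\\&+\big[\langle d_n,x_{n+1}-y_n\rangle-D_f(x_{n+1},y_n)\big].\end{aligned}\tag{3.6}$$

By (2.1) and (3.4), the second bracket is at most $\max_t(\rho k\delta_nt-\rho t^2/2)=\rho k^2\delta_n^2/2$. The first bracket is $f(x^*)-f(y_n)-\langle\nabla f(w_n),x^*-y_n\rangle$, which is affine in $\nabla f(w_n)$. It therefore equals
$$(1-\theta)\big[D_f(x^*,x_n)-D_f(y_n,x_n)\big]+\theta\big[D_f(x^*,x_{n-1})-D_f(y_n,x_{n-1})\big].$$

Set $a_n=D_f(x^*,x_n)+\theta D_f(x^*,x_{n-1})$, $s_n=\|y_n-x_n\|$ and $r_n=\|y_n-x_{n-1}\|$. Then (3.6), (3.1) and (2.1) yield

$$a_{n+1}+\alpha\gamma\|y_n-x^*\|^2\le a_n+\frac\rho2\big[k^2\delta_n^2-(1-\theta)s_n^2-\theta r_n^2\big].\tag{3.7}$$

Let $\Delta$, $S$ and $R$ be the sums of $\delta_n^2$, $s_n^2$ and $r_n^2$ over $m\le n\le N$. We bound $\Delta$ in two ways.

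- Passing from $y_{n-1}$ to $y_n$ through $x_{n-1}$ gives $\delta_n\le s_{n-1}+r_n$. By Cauchy–Schwarz, $k^2\delta_n^2\le(1-\tau)s_{n-1}^2+\tau r_n^2$. Hence $k^2\Delta\le(1-\tau)S+\tau R+s_{m-1}^2$.
- Passing through $x_n$ and using (3.4) gives $\delta_n\le s_n+\delta_{n-1}/2$, so $\delta_n^2\le2s_n^2+\delta_{n-1}^2/2$. Hence $k^2\Delta\le\Delta/4\le S+\delta_{m-1}^2$.

Average these two bounds with weights $\theta/\tau$ and $1-\theta/\tau$:
$$k^2\Delta\le(1-\theta)S+\theta R+s_{m-1}^2+\delta_{m-1}^2.$$
Summing (3.7) now gives, for every $N$,
$$\alpha\gamma\sum_{n=m}^N\|y_n-x^*\|^2\le a_m+\frac\rho2\big(s_{m-1}^2+\delta_{m-1}^2\big).$$
Thus $y_n\to x^*$. Then $\delta_n\to0$, and $x_n\to x^*$ by (3.4). ∎

**Remark 3.6.** For $\theta\le0.78$ we have $\tau(1-\tau)\ge0.1716>(\sqrt2-1)^2$. For these $\theta$, Theorem 3.5 therefore admits every $\mu$ allowed in [9]. For $\theta\le1/2$ it admits every $\mu<\rho/2$.

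## 4. Application

**Corollary 4.1.** *Let $F:C\to E^*$ be Lipschitz and strongly $\gamma$-pseudomonotone, that is, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge\gamma\|x-y\|^2$. Suppose that the VIP has a solution $x^*$. Then Theorems 3.4 and 3.5 hold with $h=F$, under their respective conditions on $f$, $\theta$ and $\mu$.*

*Proof.* The bifunction $g(x,y)=\langle Fx,y-x\rangle$ and the map $h=F$ satisfy (B1) and (B2). ∎

**Remark 4.2.** Algorithm 4.1 of [9] is the original scheme with $\nabla f(x_n)$ in place of $\nabla f(w_n)$ in the definition of $T_n$. Theorem 3.4 holds for it too. Indeed, the proof of Lemma 3.3 now gives
$$\|x_{n+1}-y_n\|\le k\delta_n+\rho^{-1}\|\nabla f(w_n)-\nabla f(x_n)\|.$$
By Lemma 2.1 the new term tends to zero when $\|x_{n+1}-x_n\|\to0$, and the rest of the proof is unchanged.

## 5. Examples

In all three examples $E=C=\mathbb R^2$, identified with the complex plane, and $f(x)=|x|^2/2$, so $\rho=1$. For a complex number $a$ with $\operatorname{Re}a>0$, let
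$$h(x)=ax,\qquad g(x,y)=\langle ax,y-x\rangle.$$
Then $g(x,y)+g(y,x)=-(\operatorname{Re}a)|x-y|^2$. So $g$ is strongly monotone, $x^*=0$, and all the assumptions of [9, Theorem 3.6] on $f$ and $g$ hold, as does A5.

We take $\alpha_1=1$ and $\mu\ge|a|$, which gives $\alpha_n=1$ for all $n$. The initial points are the terms $n=0,1$ of the sequences displayed. In each case $y_n\ne y_{n-1}$ and $x_{n+1}\neq w_n$, so the stopping tests of [9] are never met.

**Example 5.1 (the original scheme, any $\theta\in(0,1)$).** Put $\omega=i\sqrt{11}$ and
$$\lambda=\frac{5+\omega}6,\qquad c=\frac{97+13\omega}{90},\qquad b=\lambda(1-c)=\frac{3-2\omega}{15},\qquad a=\frac bc=\frac{5-233\omega}{1878}.$$
Then $|\lambda|=1$, $\operatorname{Re}a>0$ and $|a|^2=53/313<0.17<(\sqrt2-1)^2$. Hence $\mu=|a|$ is admissible in [9]. We claim that the iterates are
$$x_n=\lambda^n,\qquad y_n=c\lambda^n.$$

Since $h(y_n)=b\lambda^n$, the update $y_{n+1}=x_{n+1}-h(y_n)$ is the identity $b=\lambda(1-c)$.

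To check the update of $x_n$, let $v_n=x_{n-1}-x_n=-\lambda^n(1+\omega)/6$. Then $w_n=x_n+\theta v_n$ and $h(y_{n-1})-h(y_n)=bv_n$. Together with $y_n=x_n-h(y_{n-1})$, this gives
$$T_n=\{y:\langle v_n,y-y_n\rangle\le0\},\qquad w_n-h(y_n)=y_n+(\theta+b)v_n.$$
Because $\theta+\operatorname{Re}b>0$, projecting onto $T_n$ deletes the real part of the coefficient $\theta+b$. The projection is therefore
$$y_n-\frac{2\omega}{15}v_n=\lambda^n\Big(\frac{97+13\omega}{90}+\frac{\omega-11}{45}\Big)=\lambda^{n+1},$$
as claimed.

Thus $|x_n-x^*|=1$ for all $n$, and [9, Theorem 3.6] fails. Note that $\langle v_n,x^*-y_n\rangle=4/9>0$, so $x^*\notin T_n$ at every step.

**Example 5.2 (the recentred scheme, $\theta$ near 1).** For small $t>0$, put
$$\theta=1-t^2,\qquad\lambda=-e^{-it},\qquad W=1-\theta+\frac\theta\lambda,\qquad a=\frac{W-\lambda}{1+W(1-1/\lambda)}.$$
The numerator of $a$ is $-2it+2t^2+O(t^3)$, and its denominator is $-1-3it+O(t^2)$. Hence $a=2it+4t^2+O(t^3)$. For small $t$ we thus have $\operatorname{Re}a>0$ and $|a|<3t<\sqrt2-1$. Take $\mu=3t$ and
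$$x_n=(1+a/\lambda)\lambda^n,\qquad y_n=W\lambda^n.$$
Then $w_n=Wx_n$ and $y_n=w_n-ay_{n-1}$, so $T_n=E$. The remaining update $x_{n+1}=w_n-ay_n$ is equivalent to the definition of $a$.

These iterates have constant nonzero modulus, so they do not converge to $x^*$. For $\theta$ near 1, convergence can therefore fail at $\mu=3\rho\sqrt{1-\theta}$. The bound in Theorem 3.5 is thus optimal up to a constant factor as $\theta\to1$.

**Example 5.3 (Algorithm 4.1 of [9]).** Take $a=\mu=1/3$, $\theta=3/4$, and
$$x_n=2(-1)^n,\qquad y_n=3(-1)^n.$$
Then $y_n=x_n-y_{n-1}/3$, so the half-space of Remark 4.2 is all of $E$. Also $w_n=-(-1)^n$ and $x_{n+1}=w_n-y_n/3$. The iterates have period two, which refutes [9, Theorem 4.2].

## 6. Conclusion

The strong convergence theorem of [9] needs an additional hypothesis or a change in the method. Under (B1), (B2) and uniform Fréchet differentiability of $f$, the condition $\|x_{n+1}-x_n\|\to0$ is exactly what is missing, throughout the published parameter range. After recentring, (B1), (B2) and $\mu<\rho\sqrt{\tau(1-\tau)}$ suffice.

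We have not determined whether the original scheme converges for small $\mu$ with no condition on the iterates. The exact threshold for $\mu$ in the recentred scheme is also left open.
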